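# A Converse to PAC-Bayesian Transportation for Arbitrary Data Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian transportation controls a deterministic predictor by charging Kullback–Leibler (KL) divergence along a flow of posteriors whose noise shrinks to zero. We ask how much this method loses, and which prior and flow it should use. Our main result is a converse that assumes neither independence nor a tail condition. Whenever the deviation process has a density, every valid generalization bound yields priors, in closed form, whose total KL cost is at most $\pi/2$ times that bound at every predictor. The constant is optimal. The priors are Fourier transforms of the square root of the density, with the given bound written into the phase. This extends the hard half of the majorizing measure theorem to arbitrary laws. As an application, we give a transportation bound for i.i.d. samples that, with a suitable data-independent prior, is within a universal constant of any given sample-independent two-sided bound. The loss need not be Lipschitz, bounded or of finite variance.

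## 1 INTRODUCTION

A learner who selects a predictor $f\in\mathcal F$ from data $S$ observes the empirical risk $\hat r_S(f)$ and is judged by the risk $r(f)$. A generalization bound must therefore control the deviation
$$\Delta_S(f)=r(f)-\hat r_S(f)$$
for all $f$ at once.

The PAC-Bayesian method (McAllester, 1999; Catoni, 2007) does this for stochastic predictors, at the price of their KL divergence from a prior. Audibert and Bousquet (2007) combined it with chaining to reach deterministic predictors. Miyaguchi (2020) made the chain continuous: a posterior is transported to a point mass as its noise shrinks, and a cost accumulates along the way. That paper ends by asking for the optimal posterior flow. Two issues stand behind the question.

- **(I1)** It is unclear whether even the best flow and prior are tight. Converses are known for Gaussian processes (Talagrand, 1987), for random signs (Bednorz and Latała, 2014) and for several other families. Each relies on the structure of its family.
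- **(I2)** Such converses usually obtain the prior from a recursive partition or a minimax theorem. They give no general rule for deriving the noise and the prior from the data distribution.

We approach both issues with Fourier analysis. Our contributions are the following.

- **(C1)** For any deviation process with a density, we define a *dual noise*. Given any valid bound $B$, we write down priors for which shrinking this noise onto $f$ costs at most $\frac\pi2B(f)$, for every $f$ (Theorem 1). The coordinates of the process may be arbitrarily dependent, and only a first moment is needed. A majorizing measure lower bound for all such processes follows (Corollary 1).
- **(C2)** For i.i.d. samples, we prove a transportation bound whose optimal flow is an explicit annealing path (Theorem 2). Using (C1), we show that it matches every sample-independent two-sided bound up to a universal constant (Theorem 3). This holds at every sample size and with no logarithmic loss.

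Section 2 fixes the setting. Section 3 states the converse, compares it with earlier work and sketches its proof. Section 4 treats i.i.d. samples, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 PROBLEM SETTING

We first recall the mechanism of transportation bounds, and then define the bounds against which they will be measured.

### 2.1 Transportation in a Nutshell

For probability measures $Q,U$ and a bounded function $X$,
$$\mathbb E_QX\le \mathrm{KL}(Q,U)+\ln\mathbb E_Ue^{X},\tag{1}$$
with equality when $dQ\propto e^XdU$ (Donsker and Varadhan, 1975). A single use of (1) with $Q=\delta_f$ is usually too expensive. A transportation bound instead takes posteriors $Q_\sigma$ that approach $\delta_f$ as the noise level $\sigma$ decreases, and applies (1) to the increments. Large divergences then occur only where the increments are small.

**Our Focus.** We go in the opposite direction. We start from a bound obtained by any method, and look for priors that make transportation comparably cheap.

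### 2.2 Mathematical Formulation

**Conventions.** We write $\Pi(\mathcal X)$ for the set of probability measures on $\mathcal X$, and $\nu h$ for the integral of $h$ under $\nu$. Densities are identified with their measures. The Fourier transform is normalized as
$$(\mathcal T\psi)(y)=(4\pi)^{-d/2}\int_{\mathbb R^d}e^{-i\langle x,y\rangle/2}\psi(x)\,dx .$$
It is unitary on $L^2(\mathbb R^d)$ and fixes the square root of the standard Gaussian density.

**Basic Notation and Assumptions.** The following notion is the statistical counterpart of the achievable rates of Foster et al. (2015).

**Definition 1 (Valid bound).** A nonrandom function $B:\mathcal F\to\mathbb R$ is *valid* if
$$\mathbb E\sup_{f\in\mathcal F}\{\Delta_S(f)-B(f)\}\le0 .$$
It is *two-sided valid* if the same also holds for $-\Delta_S$.

Validity says that $\mathbb E\Delta_S(\hat f)\le\mathbb EB(\hat f)$ for every learning rule $\hat f$. The constant $\mathbb E\sup_f\Delta_S(f)$ is valid, but a valid bound may be much smaller on some predictors and larger on others. It may depend on the data distribution.

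**Assumption 1 (Linear representation).** We have $\Delta_S(f)=\langle\xi,v_f\rangle$ for fixed vectors $v_f\in\mathbb R^d$, where $\xi=\xi(S)$ is integrable and centered, and has a density $p$.

Every finite class has a linear representation, with $\xi=(\Delta_S(f))_f$ and $v_f$ the coordinate vectors. No constant below depends on $d$ or on $\mathcal F$. Laws without a density are discussed in Section 3.2.

**Problem Statement.** We seek a posterior flow determined by $p$ alone and, for each valid $B$, priors under which this flow reaches every $f$ at cost $O(B(f))$.

## 3 MAIN RESULT

Section 3.1 constructs the flow and the priors. Section 3.2 states the converse, and Section 3.3 relates it to the literature.

### 3.1 Dual Noise and Phase Priors

By Plancherel's theorem, $|\mathcal T(e^{i\theta}\sqrt p)|^2$ is a probability density for every measurable real function $\theta$. The noise corresponds to $\theta=0$.

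**Definition 2 (Dual noise and area).** The *dual noise* is a random vector $Z$ with density $q=|\mathcal T\sqrt p|^2$. For $\sigma>0$, let $Q_{f,\sigma}$ be the law of $v_f+\sigma Z$. Given a measurable family of priors $U_\sigma\in\Pi(\mathbb R^d)$, the *area* of $f$ is
$$\mathcal A(f)=\int_0^\infty\mathrm{KL}(Q_{f,\sigma},U_\sigma)\,d\sigma .$$

If $\xi$ is standard Gaussian, so is $Z$. The flow is then the linear contraction of a Gaussian posterior, as in the neural network example of Miyaguchi (2020).

**Definition 3 (Phase priors).** For a valid $B$, put
$$\phi(x)=\sup_{f\in\mathcal F}\{\langle x,v_f\rangle-B(f)\}.$$
The *phase prior* $U^B_\sigma$ is the law of $\sigma Y$, where $Y$ has density
$$\big|\mathcal T\big(e^{i\phi/(2\sigma)}\sqrt p\big)\big|^2 .$$

Validity makes $\phi$ finite almost everywhere on $\{p>0\}$, so these priors are well defined. They do not depend on the realized data.

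### 3.2 The Converse

**Theorem 1 (Converse for arbitrary laws).** Under Assumption 1, every valid bound $B$ satisfies
$$\int_0^\infty\mathrm{KL}(Q_{f,\sigma},U^B_\sigma)\,d\sigma\le\frac\pi2\,B(f)\qquad\text{for all }f\in\mathcal F .\tag{2}$$
No smaller universal constant is possible, even with other priors.

The proof is in Appendix A.

The theorem also has a form that involves only pairs of predictors. Define
$$\kappa(u)=\int\sqrt{q(y)\,q(y+2u)}\,dy,\qquad
\Psi(f,U)=\int_0^\infty-\ln\mathbb E_{g\sim U}\,\kappa\Big(\frac{v_f-v_g}{\sigma}\Big)\,d\sigma .$$
The expectation inside the logarithm is the mass that $U$ gives to a soft ball of radius $\sigma$ around $f$.

**Corollary 1 (Majorizing measures for arbitrary laws).** Under Assumption 1, let $\mathcal F$ be finite and $B$ valid.

(a) Every $\mu\in\Pi(\mathcal F)$ satisfies $\mathbb E_{f\sim\mu}\Psi(f,\mu)\le\pi\,\mu B$.

(b) Some $U\in\Pi(\mathcal F)$ satisfies $\Psi(f,U)\le\pi B(f)$ for all $f$. In particular,
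$$\inf_U\max_f\Psi(f,U)\le\pi\,\mathbb E\max_f\langle\xi,v_f\rangle .$$

(c) If $\mathcal T\sqrt p\ge0$, then $\kappa(u)=\mathbb E\cos\langle u,\xi\rangle$.

The proof is in Appendix B.

**Remark (Examples).** For standard Gaussian $\xi$, we have $\kappa(u)=e^{-|u|^2/2}$, and (b) is Talagrand's lower bound in the form used by Liu (2025). Part (c) also covers
$$p(x)\propto\exp\Big(-\tfrac12|x|^2+\sum_{j=1}^mc_j\cos\langle a_j,x\rangle\Big),\qquad c_j\ge0,$$
because $\sqrt p$ is a product of positive definite functions. These laws can be strongly dependent and multimodal, yet the constant does not change with $m$, $c_j$ or $a_j$.

**Remark (Laws without a density).** By Jensen's inequality, a bound that is valid for $\xi$ is valid for any conditional expectation of $\xi$, possibly on an enlarged probability space. Theorem 1 applies to any such vector that has a density. For random signs we use independent coordinates with density
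$$p_0(t)=\tfrac32(1-|t|)_+^2 .$$
The next proposition shows that Theorem 1 is then tight up to a constant, for every class and every bound.

**Proposition 1 (Random signs).** Let $\mathcal F$ be finite and $\Delta_S(f)=\langle\varepsilon,v_f\rangle$, with $\varepsilon$ uniform on $\{\pm1\}^d$. Use the dual noise of $p_0^{\otimes d}$. Then $740\,\mathcal A$ is valid for all priors with finite areas. Conversely, the phase priors of any valid $B$ give $\mathcal A\le\frac\pi2B$.

The proof is in Appendix C.3.

### 3.3 Comparison with Existing Bounds

**Gaussian Processes.** Liu (2025) expressed Gaussian suprema through a rate–distortion integral. Zadik (2026) proved the majorizing measure theorem by integrating the Bayes risk of a Gaussian channel, and asked how far this approach extends to other laws. Explicit two-sided versions appear in arXiv:2612.31552, and the sharp constant $\pi/2$ appears in arXiv:2612.49174. Thus the Gaussian case of (2), in its averaged form, is known, and we claim no novelty for that constant. Theorem 1 shows that the same constant holds for every law once the noise is chosen as its Fourier dual, and it exhibits priors that work at each predictor.

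**Other Laws.** Liu and Zadik (2026) treat random signs through a Cauchy channel. Proposition 1 is a version of that characterization with explicit priors. Pathak and Zhivotovskiy (2026) prove the Gaussian lower bound for laws whose translates have quadratically growing KL divergence. The preprint arXiv:2612.33733 treats log-concave vectors through exponential tilts. Theorem 1 needs none of these hypotheses. Its functional differs from those of the last two works, and we do not claim that it implies them.

**Proof Sketch.** Fix $f$ and consider the slack
$$G(x)=\phi(x)-\langle x,v_f\rangle+B(f).$$
It is nonnegative, and its mean is at most $B(f)$. A linear phase translates a Fourier transform. Hence, after an affine change of variables, the posterior is $|\mathcal T\sqrt p|^2$ and the prior is $|\mathcal T(e^{isG/2}\sqrt p)|^2$, where $s=1/\sigma$.

Since $G\ge0$, the second transform extends to a bounded analytic function of $s$ on a half-plane. Its log-modulus is subharmonic, so the prior cannot be small at too many noise levels. This bounds the integrated KL divergence by an integrated $L^2$ distance, which can be computed exactly.

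Positivity of the generator plays a similar role in the quantum speed limit of Margolus and Levitin (1998). Writing a function into a phase before a Fourier transform is also the basis of the gradient algorithm of Jordan (2005).

## 4 AN OPTIMAL TRANSPORTATION BOUND FOR I.I.D. SAMPLES

Let $S=(z_1,\dots,z_n)\sim P^n$, with empirical measure $P_S$. For a loss $\ell$, put $r(f)=P\ell(f,\cdot)$ and $\Delta(f,z)=r(f)-\ell(f,z)$, so that $\Delta_S(f)=P_S\Delta(f,\cdot)$. We replace Assumption 1 by the following qualitative condition.

**Assumption 2.** The space $\mathcal F$ is compact and metric. The loss is continuous in $f$ and measurable in $z$, and $\sup_f|\ell(f,\cdot)|$ is $P$-integrable.

Every finite class of integrable losses qualifies. At scale $\sigma$, we compare two predictors through
$$D_\sigma(f,g)(z)=\min\Big\{1,\frac{|\Delta(f,z)-\Delta(g,z)|^2}{\sigma^2}\Big\}.$$

**Definition 4 (Transportation cost).** For a prior $U\in\Pi(\mathcal F)$ and a probability measure $\nu$ on observations, let
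$$J_\sigma(f;U,\nu)=\min_{Q\in\Pi(\mathcal F)}\Big\{\frac{\mathrm{KL}(Q,U)}n+\mathbb E_{g\sim Q}\,\nu D_\sigma(f,g)\Big\}.$$
With $\bar P=(P+P_S)/2$, the *transportation cost* of $f$ is
$$d_{S,U}(f)=\int_0^\infty J_\sigma(f;U,\bar P)\,d\sigma .$$

By (1), the minimum and the optimal flow are
$$J_\sigma(f;U,\nu)=-\frac1n\ln\mathbb E_{g\sim U}e^{-n\nu D_\sigma(f,g)},\qquad
Q_\sigma(dg)\propto e^{-n\nu D_\sigma(f,g)}\,U(dg).\tag{3}$$

**Theorem 2 (Transportation bound).** Under Assumption 2, fix a prior $U$, a scale $\tau>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $f\in\mathcal F$ and $Q\in\Pi(\mathcal F)$,
$$\Delta_S(f)-Q\Delta_S\le37\int_0^\tau J_\sigma(f;U,\bar P)\,d\sigma+9\int_\tau^\infty\mathbb E_{g\sim Q}\bar PD_\sigma(f,g)\,d\sigma+\frac{6\tau}n\Big(\mathrm{KL}(Q,U)+\ln\frac1\delta\Big).\tag{4}$$
Moreover, for either sign,
$$\mathbb E\sup_f\{\pm\Delta_S(f)-37\,d_{S,U}(f)\}\le0.\tag{5}$$

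**Theorem 3 (Optimality for every i.i.d. problem).** Under Assumption 2, let $B$ be continuous and two-sided valid. Then there is a data-independent prior $U\in\Pi(\mathcal F)$ such that
$$\mathbb E\sup_f\{d_{S,U}(f)-260\pi\,B(f)\}\le0 .$$

The proofs are in Appendices C.1 and D. Together, the theorems give one prior for which every learning rule satisfies
$$\mathbb E\Delta_S(\hat f)\le37\,\mathbb E\,d_{S,U}(\hat f)\le 9620\pi\,\mathbb EB(\hat f).$$
Hence no other analysis can produce a sample-independent two-sided bound that beats transportation by more than a universal factor.

**Remark (Bounds that hold with high probability).** Suppose $0\le\ell\le1$, and let $B$ be continuous with $|\Delta_S|\le B$ on $\mathcal F$ with probability at least $1/2$. Each of $\sup_f\{\pm\Delta_S(f)-B(f)\}$ has differences bounded by $1/n$, and so has variance at most $1/(4n)$. By Cantelli's inequality, $B+1/(2\sqrt n)$ is two-sided valid. Changing one observation changes $d_{S,U}(f)$ by at most $2/n$. Theorem 3 and McDiarmid's inequality therefore give, with probability at least $1-\delta$,
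$$d_{S,U}(f)\le260\pi B(f)+\frac{130\pi+\sqrt{2\ln(1/\delta)}}{\sqrt n}\qquad\text{for all }f .$$

**Remark (The empirical measure is needed).** Let $P$ be uniform on $N$ points, let $\mathcal F$ consist of the subsets of size at most $n$, and let $\ell(f,z)=1\{z\notin f\}$. Taking $Q=U$ shows that $\int_0^\infty J_\sigma(f;U,P)\,d\sigma\le8n/N$. Yet the set of sampled points has deviation at least $1-n/N$. So $\bar P$ cannot be replaced by $P$ in Theorem 2.

**Remark (Relation to earlier bounds).** The cost $d_{S,U}$ is dominated by the usual chaining integrals.

**Proposition 2.** Suppose that $\mathbb E_{g\sim Q_\rho}\bar P|\Delta(f,\cdot)-\Delta(g,\cdot)|^2\le\rho^2$ for each $\rho>0$. Then
$$d_{S,U}(f)\le4\int_0^\infty\sqrt{\mathrm{KL}(Q_\rho,U)/n}\;d\rho .$$

The proof is in Appendix C.2. If a flow from $U$ to $\delta_f$ is parametrized by its remaining length, this integral is at most the chaining term of Miyaguchi (2020). The additional Lipschitz term of that bound does not appear.

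For constant $B$, the closest result to Theorem 3 is the decomposition theorem for empirical processes of Bednorz and Martynek (2022); see also Talagrand (2021, Chapter 11). It splits a class into a part controlled by chaining and a part without cancellation. Truncated distances come from that line of work, as does the idea of averaging a conditional lower bound by convexity. Theorem 3 matches an arbitrary predictor-dependent bound with a single PAC-Bayesian prior. Its proof does not invoke the Bernoulli theorem.

## 5 CONCLUDING REMARKS

Every valid generalization bound can be encoded in a family of priors, at a cost of at most $\pi/2$, by one Fourier transform. For i.i.d. data this makes PAC-Bayesian transportation optimal up to a constant, with the annealing path (3) as an optimal flow.

The results have limits. For general dependent laws, Theorem 1 is only a converse, and we do not claim that the area is always a valid bound. The priors depend on the data distribution and on $B$. The cost $d_{S,U}$, like the velocity of Miyaguchi (2020), involves $P$ and is not fully empirical. The constants in Section 4 have not been optimized.

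Two questions seem natural. The first is to determine the dependent laws for which a constant multiple of the area is valid. The second is whether phase priors can be approximated efficiently for classes of practical interest.

## References

- Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 8.
- Bednorz, W. and Latała, R. (2014). On the boundedness of Bernoulli processes. *Annals of Mathematics*, 180.
- Bednorz, W. and Martynek, R. (2022). The suprema of infinitely divisible processes. *Annals of Probability*, 50.
- Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.
- Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28.
- Foster, D. J., Rakhlin, A. and Sridharan, K. (2015). Adaptive online learning. *NeurIPS*.
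- Garnett, J. B. (2007). *Bounded Analytic Functions*. Springer.
- Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, 25.
- Jordan, S. P. (2005). Fast quantum algorithm for numerical gradient estimation. *Physical Review Letters*, 95.
- Liu, J. (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.
- Liu, J. and Zadik, I. (2026). A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031.
- Margolus, N. and Levitin, L. B. (1998). The maximum speed of dynamical evolution. *Physica D*, 120.
- McAllester, D. A. (1999). Some PAC-Bayesian theorems. *Machine Learning*, 37.
- Miyaguchi, K. (2020). PAC-Bayesian transportation bound. AISTATS version; first posted on arXiv in 2019.
- Pathak, R. and Zhivotovskiy, N. (2026). A remark on the majorizing measures theorem for general processes. arXiv:2606.03973.
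- Steinke, T. and Zakynthinou, L. (2020). Reasoning about generalization via conditional mutual information. *COLT*.
- Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Mathematica*, 159.
- Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd edition. Springer.
- Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
- *Information, estimation and the sub-Gaussian comparison theorem.* arXiv:2612.31552.
- *Suprema of unconditional log-concave processes and the entropy of exponential tilts.* arXiv:2612.33733.
- *Integrated minimum mean-square error and entropic optimal transport.* arXiv:2612.49174.

## A COMPLETE PROOF OF THEOREM 1

We prove an inequality for analytic functions, integrate it to obtain a bound on KL divergences, and then specialize that bound to the phase priors.

### A.1 An Inequality on the Half-Plane

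Let $k_a(s)=\frac{a}{\pi(a^2+s^2)}$ for $a>0$. We use two classical facts (Garnett, 2007, Chapters I–II). If $A$ is analytic on $\{\operatorname{Re}\zeta>0\}$, and bounded and continuous on its closure, then
$$A(a)=\int_{\mathbb R}k_a(s)A(is)\,ds,\qquad\ln|A(a)|\le\int_{\mathbb R}k_a(s)\ln|A(is)|\,ds.\tag{6}$$

**Lemma 1.** Let $A$ be entire and bounded on $\{\operatorname{Re}\zeta\ge0\}$, with $A(0)=1$. Then
$$\int_{\mathbb R}\frac{|A(is)|^2-1-\ln|A(is)|^2}{s^2}\,ds\le\int_{\mathbb R}\frac{|A(is)-1|^2}{s^2}\,ds .$$

*Proof.* Since $|A|^2-1=|A-1|^2+2\operatorname{Re}(A-1)$, (6) gives
$$\int k_a(s)\big(|A(is)|^2-1-\ln|A(is)|^2\big)ds\le\int k_a(s)|A(is)-1|^2ds+2\operatorname{Re}w-\ln|1+w|^2,$$
where $w=A(a)-1=O(a)$. The last two terms together are $O(|w|^2)=O(a^2)$. Multiply by $\pi/a$ and let $a\downarrow0$. Both integrands are nonnegative and $\pi k_a(s)/a\uparrow s^{-2}$, so monotone convergence proves the claim. ∎

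### A.2 The KL Cost of a Nonnegative Phase

**Lemma 2.** Let $\psi\in L^2(\mathbb R^d)$ have norm one, and let $G:\mathbb R^d\to[0,\infty)$ be measurable. Put $q_s=|\mathcal T(e^{isG/2}\psi)|^2$. Then
$$\int_{\mathbb R}\frac{\mathrm{KL}(q_0,q_s)}{s^2}\,ds\le\pi\int G|\psi|^2 .$$

*Proof.* Suppose first that $\psi$ vanishes outside a bounded set on which $G$ is bounded. Then $\psi\in L^1$, and $q_0$ is real analytic and not identically zero. Hence $q_0>0$ almost everywhere. For each $y$ with $q_0(y)>0$, define
$$A_y(\zeta)=\frac{\mathcal T(e^{-\zeta G/2}\psi)(y)}{\mathcal T\psi(y)} .$$
This function is entire and equals $1$ at $0$. It is bounded on the right half-plane because $G\ge0$.

Apply Lemma 1 to $A_y$, multiply by $q_0(y)$, and integrate over $y$ using Tonelli's theorem. Since $|A_y(is)|^2=q_{-s}(y)/q_0(y)$ and both densities integrate to one, the left side becomes $\int\mathrm{KL}(q_0,q_{-s})s^{-2}ds$. By Plancherel's theorem, the right side becomes
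$$\int|\psi(x)|^2\int_{\mathbb R}\frac{|e^{-isG(x)/2}-1|^2}{s^2}\,ds\,dx=\pi\int G|\psi|^2 .$$
Here we used $\int_{\mathbb R}(2-2\cos bs)s^{-2}ds=2\pi|b|$.

In general, let $\psi_m=c_m\psi\,1\{|x|\le m,\ G\le m\}$, where $c_m\to1$ normalizes $\psi_m$. Then $\psi_m\to\psi$ in $L^2$, so for each $s$ the corresponding densities converge to $q_s$ in $L^1$. Also $\int G|\psi_m|^2\to\int G|\psi|^2$. Joint lower semicontinuity of the KL divergence and Fatou's lemma complete the proof. ∎

### A.3 The Converse and Its Sharpness

Fix $f$. Let $\psi=\sqrt p$ and $G(x)=\phi(x)-\langle x,v_f\rangle+B(f)$, redefined as $0$ on the $p$-null set where $\phi=\infty$. The definition of $\phi$ gives $G\ge0$. Validity and $\mathbb E\xi=0$ give $\int Gp\le B(f)$.

For $s=1/\sigma$,
$$\mathcal T(e^{isG/2}\psi)(y)=e^{isB(f)/2}\,\mathcal T(e^{is\phi/2}\psi)(y+sv_f).$$
So the bijection $w\mapsto(w-v_f)/\sigma$ carries $U^B_\sigma$ to $q_s$, and it carries $Q_{f,\sigma}$ to $q_0$. Therefore
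$$\mathrm{KL}(Q_{f,\sigma},U^B_\sigma)=\mathrm{KL}(q_0,q_{1/\sigma}).$$

Since $\psi$ is real, $q_{-s}(y)=q_s(-y)$, and $\mathrm{KL}(q_0,q_s)$ is even in $s$. Lemma 2 now gives
$$\int_0^\infty\mathrm{KL}(Q_{f,\sigma},U^B_\sigma)\,d\sigma=\frac12\int_{\mathbb R}\frac{\mathrm{KL}(q_0,q_s)}{s^2}\,ds\le\frac\pi2B(f).$$

For sharpness, take $\xi\sim\mathcal N(0,1)$, $\mathcal F=\mathbb R$, $v_f=f$ and $B(f)=(f^2+1)/2$. Then $\phi(x)=(x^2-1)/2$, so $B$ is valid. Draw $f\sim\mathcal N(0,1)$. An average KL divergence is minimized by the mixture, so any priors satisfy
$$\mathbb E\,\mathrm{KL}(Q_{f,\sigma},U_\sigma)\ge\tfrac12\ln(1+\sigma^{-2}).$$
The right side integrates to $\pi/2$, while $\mathbb EB(f)=1$. ∎

## B PROOF OF COROLLARY 1

The first lemma is due to Haussler and Opper (1997). The second is a minimax step of the kind used by Liu (2025). We include both proofs.

**Lemma 3.** Let $(q_f)_{f\in\mathcal F}$ be finitely many densities on $\mathbb R^d$, let $\mu\in\Pi(\mathcal F)$, and let $W\in\Pi(\mathbb R^d)$. Put $b_f=\mathbb E_{g\sim\mu}\int\sqrt{q_fq_g}$. Then
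$$\mathbb E_{f\sim\mu}[-\ln b_f]\le\mathbb E_{f\sim\mu}\mathrm{KL}(q_f,W).$$

*Proof.* Let $u$ be the density of the absolutely continuous part of $W$, and put $m=\mathbb E_{g\sim\mu}\sqrt{q_g}$. Applying $-\ln t\ge1-t$ twice gives
$$\ln\frac{q_f}u+\ln b_f\ge2-\frac{u}{m\sqrt{q_f}}-\frac{m}{b_f\sqrt{q_f}} .$$
Integrate against $\mu(f)q_f(y)\,dy$. Each fraction on the right has integral at most one. ∎

**Lemma 4.** Let $\mathcal F$ be finite and $b:\mathcal F\to\mathbb R$. For each $f$, let $\Phi(f,\cdot):\Pi(\mathcal F)\to[0,\infty]$ be convex and lower semicontinuous. If $\mathbb E_{f\sim\mu}\Phi(f,\mu)\le\mu b$ for all $\mu$, then some $U$ satisfies $\Phi(f,U)\le b(f)$ for all $f$.

*Proof.* Let $C$ be the set of $c\in\mathbb R^{\mathcal F}$ such that $c\ge\Phi(\cdot,U)$ for some $U$. It is convex and upward closed, and it is closed by compactness of $\Pi(\mathcal F)$. By hypothesis, it contains $\Phi(\cdot,\mu)$ whenever $\mu$ has full support.

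If $b\notin C$, separation gives $\mu\in\Pi(\mathcal F)$ with $\mu b<\inf_{c\in C}\mu c$. Elements of $C$ are nonnegative, so the strict inequality persists after mixing a small multiple of the uniform law into $\mu$. Taking $c=\Phi(\cdot,\mu)$ then contradicts the hypothesis. ∎

*Proof of Corollary 1.* For the densities $q_f,q_g$ of $Q_{f,\sigma/2}$ and $Q_{g,\sigma/2}$, we have $\int\sqrt{q_fq_g}=\kappa((v_f-v_g)/\sigma)$. Integrating Lemma 3 over $\sigma$ shows, for any priors, that
$$\mathbb E_{f\sim\mu}\Psi(f,\mu)\le2\,\mu\mathcal A.\tag{7}$$
Theorem 1 then gives (a).

The function $\Psi(f,\cdot)$ is convex, and it is lower semicontinuous by Fatou's lemma. So Lemma 4 gives (b).

If $\mathcal T\sqrt p\ge0$, then $\sqrt q=\mathcal T\sqrt p$. Plancherel's theorem gives $\kappa(u)=\int e^{-i\langle u,x\rangle}p(x)\,dx$. Since $\kappa$ is real, (c) follows. ∎

We will need one instance of (c).

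**Lemma 5.** For $p=p_0^{\otimes d}$ and $u\in\mathbb R^d$,
$$\kappa(5u)\le\prod_{j=1}^d\Big(1-\tfrac12\min\{1,u_j^2\}\Big).$$

*Proof.* The triangle function has a nonnegative Fourier transform. By (c), $\kappa$ is a product of the one-dimensional factors $\kappa_0(t)=6(t-\sin t)/t^3\ge0$.

The second and fourth moments of $p_0$ are $1/10$ and $1/35$, so $\kappa_0(t)\le1-t^2/20+t^4/840$. For $|u|\le1$, this gives $\kappa_0(5u)\le1-u^2/2$. For $|t|\ge5$, we have $\kappa_0(t)\le6(|t|+1)/|t|^3\le36/125<1/2$. ∎

## C PROOFS OF THE UPPER BOUNDS

Write $\bar\Delta(z)=\sup_f|\Delta(f,z)|$, which is integrable under Assumption 2. For $b\ge0$, put
$$\eta_\tau(b)=\int_\tau^\infty\min\{1,b^2/\sigma^2\}\,d\sigma=\begin{cases}b^2/\tau,&b\le\tau,\\2b-\tau,&b>\tau.\end{cases}$$
The integral over all of $(0,\infty)$ equals $2b$.

By (3), $J_\sigma(f;U,\bar P)$ is nonincreasing in $\sigma$ and is at most $\bar P\min\{1,4\bar\Delta^2/\sigma^2\}$. It is jointly continuous in $(f,U)$, with the weak topology on priors. By dominated convergence, $d_{S,U}(f)$ is also jointly continuous, and
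$$0\le d_{S,U}(f)\le4\bar P\bar\Delta.\tag{8}$$

### C.1 Proof of Theorem 2

**Links.** Put $\sigma_k=2^{-k}\tau$ for $k\ge0$. Let $L_k(g,g')(z)$ be $\Delta(g',z)-\Delta(g,z)$ clipped to $[-\frac32\sigma_k,\frac32\sigma_k]$, and let $X_k=L_k/(3\sigma_k)$. Define
$$M_k=\mathbb E_{(g,g')\sim U\otimes U}\exp\Big(n\big[(P_S-P)X_k-\bar PX_k^2\big]\Big),\qquad M=\sum_{k\ge0}2^{-k-1}M_k .$$

For all real $x$, we have $e^{x-x^2/2}\le1+x+x^2/2$. Indeed, $e^{x-x^2/2}\le1+x$ for $x\ge0$, and $e^x\le1+x+x^2/2$ for $x\le0$. Hence
$$Pe^{X_k-X_k^2/2}\le e^{PX_k+PX_k^2/2}.$$
Independence gives $\mathbb EM_k\le1$, and so $\mathbb EM\le1$. Note that $M$ depends on neither $f$ nor $Q$.

Now fix $S$, $f$ and $Q$. Let $Q_0=Q$. For $k\ge1$, let $Q_k$ attain $J_k:=J_{\sigma_k}(f;U,\bar P)$. Draw $g_k\sim Q_k$ independently, and put
$$K_k=\mathrm{KL}(Q_k,U),\qquad e_k=D_{\sigma_k}(f,g_k),\qquad\bar e_k=\mathbb E_g\bar Pe_k .$$
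Thus $J_k=K_k/n+\bar e_k$ for $k\ge1$.

Write $L_k$ for $L_k(g_k,g_{k+1})$. If $e_k$ and $e_{k+1}$ are both below $1$, the triangle inequality gives $|L_k|\le\frac32\sigma_k\max\{e_k,e_{k+1}\}^{1/2}$. Otherwise clipping gives the same bound. So $X_k^2\le(e_k+e_{k+1})/4$. Applying (1) with posterior $Q_k\otimes Q_{k+1}$ yields
$$\mathbb E_g(P_S-P)L_k\le\frac34\sigma_k(\bar e_k+\bar e_{k+1})+\frac{3\sigma_k}n(K_k+K_{k+1}+\ln M_k).\tag{9}$$

**Remainder.** Fix $z$, and put $a=\Delta(f,z)$, $a_k=\Delta(g_k,z)$ and $R=a-a_0-\sum_{k\ge0}L_k$. Let $m$ be the first index with $|a-a_m|>\sigma_m$. There are three cases.

- If no such index exists, no link is clipped and $a_k\to a$. So $R=0$.
- If $m\ge1$, the links with $k\le m-2$ are not clipped. So $R=a-a_{m-1}-\sum_{k\ge m-1}L_k$, and $|R|\le4\sigma_{m-1}=8\sigma_me_m$.
- If $m=0$, then $|R|\le|a-a_0|+3\tau\le4\eta_\tau(|a-a_0|)$.

Let $\bar\eta=\int_\tau^\infty\mathbb E_{g\sim Q}\bar PD_\sigma(f,g)\,d\sigma$. The three cases give
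$$\mathbb E_g(P_S-P)R\le2\,\mathbb E_g\bar P|R|\le8\bar\eta+16\sum_{k\ge1}\sigma_k\bar e_k.\tag{10}$$

**Summation.** Since $P\Delta(g,\cdot)=0$ for every $g$, the left sides of (9), summed over $k$, and of (10) add up to $\Delta_S(f)-Q\Delta_S$. We have $\sigma_k+\sigma_{k-1}=3\sigma_k$ and $\tau\bar e_0\le\bar\eta$. Concavity gives $\sum_k2^{-k-1}\ln M_k\le\ln M$. Therefore
$$\Delta_S(f)-Q\Delta_S\le\frac{73}4\sum_{k\ge1}\sigma_kJ_k+9\bar\eta+\frac{3\tau}nK_0+\frac{6\tau}n\ln M .$$
By monotonicity, $\sigma_kJ_k\le2\int_{\sigma_k/2}^{\sigma_k}J_\sigma(f;U,\bar P)\,d\sigma$. Markov's inequality for $M$ now proves (4).

Taking $Q=U$ in the same inequality gives
$$\sup_f\{\Delta_S(f)-37d_{S,U}(f)\}\le U\Delta_S+9\bar P\eta_\tau(2\bar\Delta)+\frac{6\tau}n\ln M .$$
The expectation of the right side is at most $9P\eta_\tau(2\bar\Delta)$. This tends to $0$ as $\tau\to\infty$, by dominated convergence. Replacing $\ell$ by $-\ell$ leaves $d_{S,U}$ unchanged and gives the other sign in (5). ∎

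The proof applies unchanged to independent observations with different laws, if $P$ denotes the average of those laws.

### C.2 Proof of Proposition 2

We may assume that the integral is finite. Let $h(\rho)=\inf_{\rho'\le\rho}\sqrt{\mathrm{KL}(Q_{\rho'},U)/n}$, which is nonincreasing. For every $\rho>0$,
$$J_\sigma(f;U,\bar P)\le h(\rho)^2+\rho^2/\sigma^2 .$$
Put $\rho_\sigma=\inf\{\rho>0:\sigma h(\rho)\le\rho\}$. Letting $\rho\downarrow\rho_\sigma$ gives $J_\sigma\le2\rho_\sigma^2/\sigma^2$. Also, $\rho<\rho_\sigma$ implies $\sigma>\rho/h(\rho)$. Therefore
$$d_{S,U}(f)\le\int_0^\infty4\rho\int_0^\infty\frac{1\{\rho<\rho_\sigma\}}{\sigma^2}\,d\sigma\,d\rho\le4\int_0^\infty h(\rho)\,d\rho .\qquad∎$$

### C.3 Proof of Proposition 1

Given $\xi\sim p_0^{\otimes d}$, draw independent signs with $\mathbb E[\varepsilon_j\mid\xi]=\xi_j$. These signs are uniform. By Jensen's inequality, a bound valid for $\varepsilon$ is valid for $\xi$. Theorem 1 then gives the converse part.

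For the other part, let $\hat f(\varepsilon)$ be any selection rule, and let $\mu$ be its law. Apply (5) with $n=d$, $U=\mu$, independent observations $z_j=(j,\varepsilon_j)$ and $\Delta(f,z_j)=\varepsilon_jv_{f,j}$. With $N_\sigma(f,g)=\sum_j\min\{1,(v_{f,j}-v_{g,j})^2/\sigma^2\}$, this gives
$$\mathbb E\langle\varepsilon,v_{\hat f}\rangle\le37\,\mathbb E_{f\sim\mu}\int_0^\infty-\ln\mathbb E_{g\sim\mu}e^{-N_\sigma(f,g)}\,d\sigma .$$
By Jensen's inequality and Lemma 5,
$$\mathbb E_ge^{-N_\sigma}\ge\big(\mathbb E_ge^{-N_\sigma/2}\big)^2\ge\big(\mathbb E_g\,\kappa(5(v_f-v_g)/\sigma)\big)^2 .$$
Hence $\mathbb E\langle\varepsilon,v_{\hat f}\rangle\le370\,\mathbb E_{f\sim\mu}\Psi(f,\mu)$, which is at most $740\,\mu\mathcal A$ by (7). Choosing $\hat f$ to maximize $\langle\varepsilon,v_f\rangle-740\mathcal A(f)$ proves validity. ∎

## D PROOF OF THEOREM 3

We first obtain good priors on a double sample and on the population. We then show that the population prior also handles the empirical distances. Until the last paragraph, $\mathcal F$ is finite.

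### D.1 Priors on a Double Sample and on the Population

Let $T=(z_1,\dots,z_{2n})\sim P^{2n}$, with empirical measure $P_T$.

**Lemma 6.** There is an integrable $\beta(T)$ with $\mathbb E\beta(T)\le0$ such that, for all $T$ and all $\mu\in\Pi(\mathcal F)$,
$$\mathbb E_{f\sim\mu}\int_0^\infty J_\sigma(f;\mu,P_T)\,d\sigma\le20\pi\big(\mu B+\beta(T)\big).\tag{11}$$
Moreover, some nonrandom $U\in\Pi(\mathcal F)$ satisfies
$$\int_0^\infty J_\sigma(f;U,P)\,d\sigma\le20\pi B(f)\qquad\text{for all }f.\tag{12}$$

*Proof.* Put $v_f=(\Delta(f,z_j))_{j\le2n}$. Let $\xi\sim p_0^{\otimes2n}$ be independent of $T$, and define
$$\beta(T)=\frac1{4n}\,\mathbb E_\xi\max_f\{\langle\xi,v_f\rangle-4nB(f)\}.$$

To show $\mathbb E\beta\le0$, it suffices to prove that $\mathbb E_T\max_f\{\langle x,v_f\rangle-4nB(f)\}\le0$ for each fixed $x\in[-1,1]^{2n}$. By convexity, we may take $x\in\{\pm1\}^{2n}$. Split the indices into four groups $I$, each of size at most $n$, on which $x$ is constant. For each group,
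$$\mathbb E\max_f\Big\{\pm\sum_{j\in I}\Delta(f,z_j)-nB(f)\Big\}\le0 .$$
Indeed, adding $n-|I|$ independent centered terms can only increase the expectation, and $B$ is two-sided valid. Summing over the four groups proves $\mathbb E\beta\le0$.

For fixed $T$, the bound $4n(B+\beta(T))$ is valid for the process $\langle\xi,v_f\rangle$. Put
$$k^T_\sigma(f,g)=\prod_{j=1}^{2n}\Big(1-\tfrac12D_\sigma(f,g)(z_j)\Big).$$
Corollary 1(a) and Lemma 5, after rescaling $\sigma$ by $5$, give
$$\mathbb E_{f\sim\mu}\int_0^\infty-\ln\mathbb E_{g\sim\mu}k^T_\sigma(f,g)\,d\sigma\le20\pi n\big(\mu B+\beta(T)\big).\tag{13}$$
Since $k^T_\sigma\le e^{-nP_TD_\sigma}$, (3) yields (11).

For a nonrandom $\mu$, average (13) over $T$. We have
$$\mathbb E_Tk^T_\sigma=\big(1-\tfrac12PD_\sigma\big)^{2n}\le e^{-nPD_\sigma}.$$
Convexity of $-\ln$ therefore gives $\mathbb E_{f\sim\mu}\int_0^\infty J_\sigma(f;\mu,P)\,d\sigma\le20\pi\,\mu B$. Lemma 4 yields (12). ∎

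### D.2 From Population Distances to Empirical Distances

Arrange $T$ into $n$ pairs. Using independent fair coins, place one member of each pair in $S$ and the other in $S'$. Then $S$ and $S'$ are independent samples from $P^n$, and $P_T=(P_S+P_{S'})/2$.

Let $\hat f=\hat f(S)$ be any learning rule, and let $V_T$ be its conditional law given $T$. Priors of this kind, and the swapping argument below, follow Catoni (2007) and Steinke and Zakynthinou (2020).

**Lemma 7.** For every nonrandom prior $U$ and every $\sigma>0$,
$$\mathbb EJ_\sigma(\hat f;U,\bar P)\le5\,\mathbb EJ_\sigma(\hat f;U,P)+8\,\mathbb EJ_\sigma(\hat f;V_T,P_T).$$

*Proof.* Write $D=D_\sigma$. Let $Q$ attain $J_\sigma(\hat f;U,P)$ and let $Q'$ attain $J_\sigma(\hat f;V_T,P_T)$. Put $K=\mathrm{KL}(Q,U)$ and $K'=\mathrm{KL}(Q',V_T)$. Given the data, draw $g\sim Q$ and $g'\sim Q'$ independently. Expectations below include these draws.

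For $a,b\in[0,1]$,
$$\tfrac12\big(e^{(a-2b)/3}+e^{(b-2a)/3}\big)\le1,$$
because the left side is convex and the inequality holds at the four corners. Thus, for fixed $T$ and any fixed pair of predictors, the average of $\exp(\frac n3(P_S-2P_{S'})D)$ over the coins is at most $1$. The prior $U\otimes V_T$ does not depend on the coins. So (1) and Jensen's inequality give
$$\mathbb EP_SD(g,g')\le2\,\mathbb EP_{S'}D(g,g')+\frac3n\mathbb E(K+K').\tag{14}$$

At each observation, $\sqrt D$ is a pseudometric. Hence
$$D(\hat f,g)\le2D(\hat f,g')+2D(g,g'),\qquad D(g,g')\le2D(\hat f,g')+2D(\hat f,g).$$
Use the first inequality under $P_S$, then (14), and then the second inequality under $P_{S'}$. The pair $(\hat f,g)$ is independent of $S'$, so $\mathbb EP_{S'}D(\hat f,g)=\mathbb EPD(\hat f,g)$. We obtain
$$\mathbb EP_SD(\hat f,g)\le16\,\mathbb EP_TD(\hat f,g')+8\,\mathbb EPD(\hat f,g)+\frac6n\mathbb E(K+K').$$

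Finally, use $Q$ as a candidate in the definition of $J_\sigma(\hat f;U,\bar P)$. This gives
$$\mathbb EJ_\sigma(\hat f;U,\bar P)\le\mathbb E\Big[\frac{4K}n+\frac92PD(\hat f,g)\Big]+\mathbb E\Big[\frac{3K'}n+8P_TD(\hat f,g')\Big],$$
which implies the claim. ∎

### D.3 Conclusion of the Proof

Take $U$ from (12) and integrate Lemma 7 over $\sigma$. The first term on the right is controlled by (12). For the second term, condition on $T$ and apply (11) with $\mu=V_T$. This gives
$$\mathbb E\,d_{S,U}(\hat f)\le100\pi\,\mathbb EB(\hat f)+160\pi\big(\mathbb EB(\hat f)+\mathbb E\beta(T)\big)\le260\pi\,\mathbb EB(\hat f).$$
The prior $U$ does not depend on the rule $\hat f$. Choosing $\hat f$ to maximize $d_{S,U}(f)-260\pi B(f)$ proves the theorem for finite $\mathcal F$.

For compact $\mathcal F$, take increasing finite sets $\mathcal F_m$ with dense union. The restriction of $B$ to each $\mathcal F_m$ is two-sided valid, so the finite case gives priors $U_m$. Along a subsequence, $U_m$ converges weakly to some $U$. The function $d_{S,U}(f)$ is jointly continuous on the compact space $\mathcal F\times\Pi(\mathcal F)$, and $B$ is continuous. Hence, for every $S$,
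$$\max_{f\in\mathcal F_m}\{d_{S,U_m}(f)-260\pi B(f)\}\longrightarrow\max_{f\in\mathcal F}\{d_{S,U}(f)-260\pi B(f)\}.$$
By (8), dominated convergence applies and completes the proof. ∎
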